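\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathsf e}

\begin{document}
\title{Exact spectral norm constants for sparsely sampled matrix completion with growing rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation in spectral norm of an $m_1\times m_2$ matrix of rank at most $r$, with entries bounded by $a$, from $n$ noisy entries. The noise law and the sampling distribution are known. Put $M=m_1\vee m_2$, and suppose that $M\log^4M\ll n\ll m_1m_2$ and that $r\to\infty$, however slowly. Under uniform sampling we prove that the minimax risk is asymptotic to $v(a)\sqrt{m_1m_2M/n}$, for every noise law and all but countably many $a$. The constant $v(a)$ solves a scalar problem of unbiased estimation and is in general not determined by the Fisher information. It equals $\sqrt{\sigma^2+a^2}$ for Gaussian noise. For Cauchy noise it is infinite, meaning that the normalized risk diverges. We also find the constant for non-uniform sampling with a positive continuous profile, without any incoherence condition. The growth of $r$ cannot be omitted: for noiseless uniform sampling in rank one, the constant is $a/\sqrt e$ instead of $a$.
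\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. pairs from the matrix completion model
\begin{equation}\label{model}
Y_i=\langle A_0,X_i\rangle+\xi_i .
\end{equation}
Here $A_0\in\R^{m_1\times m_2}$ is unknown, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $X_i=e_je_k^\top$ with probability $\pi_{jk}$. The $\xi_i$ are copies of a real random variable $\xi$, independent of the design. Both $\Pi=(\pi_{jk})$ and the law of $\xi$ are known. Let $\mathcal A(r,a)$ be the class of matrices of rank at most $r$ with entries in $[-a,a]$, and let $\|\cdot\|$ be the spectral norm. Our object is the minimax risk
$$
\mathcal R_n(r,a)=\inf_{\hat A}\sup_{A_0\in\mathcal A(r,a)}\E\|\hat A-A_0\|.
$$
Write $m=m_1+m_2$, $M=m_1\vee m_2$ and $p=n/(m_1m_2)$. Limits are taken as $n\to\infty$. The quantities $m_1,m_2,r,\Pi$ may depend on $n$, while $a>0$ and the law of $\xi$ are fixed. The notation $x\ll y$ means $x/y\to0$.

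The design enters our results through
\begin{equation}\label{Gamma}
\Gamma^2=\max\Big\{\max_j\sum_k\frac1{n\pi_{jk}},\ \max_k\sum_j\frac1{n\pi_{jk}}\Big\},
\end{equation}
which equals $m_1m_2M/n$ for uniform $\Pi$. The noise enters through $v(a)$, the infimum of all $w>0$ for which some $b\in\R$ and some Borel function $\phi$ satisfy
\begin{equation}\label{unb}
b+\E\phi(\theta+\xi)=\theta,\qquad \E\phi(\theta+\xi)^2\le w^2\qquad\text{for all }|\theta|\le a .
\end{equation}
We set $\inf\emptyset=\infty$. The function $v$ is nondecreasing, so its one-sided limits $v(a-)$ and $v(a+)$ agree for all but countably many $a$. They agree for every $a$ in the following examples, which are verified in Section \ref{sec:ex}.

\medskip
\textbf{Example 1: Gaussian noise.} If $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, then $v(a)^2=\sigma^2+a^2$.

\medskip
\textbf{Example 2: Laplace noise.} If $\xi$ has density $e^{-|x|}/2$, then $v(a)^2=a^2+(3-e^{-2a})/2$. The second term lies strictly between the inverse Fisher information, which is $1$, and the variance, which is $2$.

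\medskip
\textbf{Example 3: Cauchy noise.} If $\xi$ is standard Cauchy, then $v(a)=\infty$.

\medskip
Koltchinskii, Lounici and Tsybakov \cite{KLT} introduced the estimator
\begin{equation}\label{klt}
\hat A^\lambda=\mathop{\rm argmin}_A\Big\{\sum_{j,k}\pi_{jk}A_{jk}^2-\frac2n\sum_{i=1}^nY_i\langle X_i,A\rangle+\lambda\|A\|_1\Big\},
\end{equation}
where $\|\cdot\|_1$ is the nuclear norm. For uniform $\Pi$ and sub-exponential noise of scale $\sigma$, they bounded its spectral norm error by $C(\sigma\vee a)\sqrt{m_1m_2M\log(m)/n}$. Lounici \cite{L} extended this bound to distributions $\Pi$ that satisfy an incoherence condition. For Gaussian noise he also gave a minimax lower bound $c(\sigma\wedge a)\sqrt{m_1m_2M/n}$. (Theorem 3 of \cite{L} is printed with a further factor $\sqrt r$; we quote the bound that its proof gives.)

We determine how far these rank-free bounds can be improved. Suppose that the $\pi_{jk}$ are of order $1/(m_1m_2)$ and that $M\log^4m\ll n\ll m_1m_2$. First, we prove that no estimator has worst-case error asymptotically below $v(a-)\Gamma$. This requires $r\to\infty$ and a regularity condition on $\Pi$ (Assumption \ref{reg}). Second, we show that $v(a+)\Gamma$ is attainable, even without a rank constraint. In particular, for uniform sampling, Gaussian noise and $r\to\infty$,
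\begin{equation}\label{headline}
\mathcal R_n(r,a)=(1+o(1))\sqrt{\sigma^2+a^2}\,\sqrt{\frac{m_1m_2M}n}.
\end{equation}
Third, we give two complements for uniform sampling. For square matrices, Gaussian noise and $n\gg M\log^5m$, the estimator (\ref{klt}) misses (\ref{headline}) by a factor of at least $5/4$, whatever $\lambda$ is used. Without noise, the constant for $r=1$ is $a/\sqrt e$. Thus the constant depends on the rank although the rate does not.

The closest earlier result that we know is due to Montanari, Ruan and Yan \cite{MRY}. For a fully observed matrix of fixed rank with small entries, they show that the minimax spectral norm risk is asymptotic to $\sqrt{M/I}$, where $I$ is the Fisher information of the noise. In our problem a least favorable matrix is supported on slightly more than $1/p$ rows, and its entries are not small. Estimating an average of these rows is a problem about mixtures, which is why (\ref{unb}) replaces the Fisher information. For matrix completion, bounds without logarithmic factors, but with unspecified constants, appear in \cite{KMO,LW}. Singular value shrinkage for fixed-rank spiked models with missing entries is studied in \cite{Nad,DLS}.

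Several ingredients are borrowed. The duality in Proposition \ref{dual} is a minimax version of Barankin's \cite{Bar}; see \cite{PW} for its role in estimating functionals of mixtures. The reduction of the lower bound to one average of rows follows \cite{MRY}. The shrinkage rule is a continuous version of the operator norm rule of Gavish and Donoho \cite{GD}. We combine it with a form of the Bethe Hessian, which was used for matrix completion in \cite{SKZ}. The random matrix input comes from \cite{BBH,BH}. Our computation in the free model is in the spirit of \cite{Leh}, and related phase transitions are proved in \cite{BCSH}.

Section \ref{sec:tools} collects the assumptions and two consequences of the definition of $v$. Section \ref{sec:gen} proves a deterministic inequality for shrinkage. Section \ref{sec:mc} contains the upper and lower bounds for matrix completion, and Section \ref{sec:proofs} the remaining proofs.

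\section{Tools and a preliminary result}\label{sec:tools}

We write $\|\cdot\|_2$ for the Frobenius norm and $|\cdot|_2$ for the Euclidean norm. Scalars are identified with multiples of the identity. For $B\in\R^{m_1\times m_2}$ put
$$
\mathcal D(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
$$

Let $\ee_0,\ee_1,\dots$ be the canonical basis of $\ell_2$, and define $J\ee_k=\ee_{k-1}+\ee_{k+1}$ with $\ee_{-1}=0$. The spectrum of $J$ is $[-2,2]$, and
\begin{equation}\label{stj}
\langle\ee_0,(t+1/t\pm J)^{-1}\ee_0\rangle=1/t\qquad(t>1).
\end{equation}
The numbers $\gamma_k=\langle\ee_0,J^k\ee_0\rangle$ are the moments of the semicircle law. The polynomials given by $U_0=1$, $U_1(y)=y$ and $U_{k+1}=yU_k-U_{k-1}$ satisfy $U_k(J)\ee_0=\ee_k$.

Let $W$ be a centered symmetric random $m\times m$ matrix. Choose symmetric matrices $B_\alpha$ such that $\sum_\alpha g_\alpha B_\alpha$, with i.i.d. standard Gaussian $g_\alpha$, has the same entry covariance as $W$. Let $\ell_\alpha$ be the creation operators on the full Fock space, so that $\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}$ and the $\ell_\alpha+\ell_\alpha^*$ form a free semicircular family. The free model of $W$ is
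\begin{equation}\label{free}
W_{\rm free}=L+L^*,\qquad L=\sum_\alpha B_\alpha\otimes\ell_\alpha .
\end{equation}
A deterministic matrix $H$ is identified with $H\otimes1$, and then
\begin{equation}\label{LHL}
L^*HL=\sum_\alpha B_\alpha HB_\alpha=\E(WHW).
\end{equation}
We use the following form of the sharp matrix concentration theorem of Brailovskaya and van Handel \cite[Section 2.3.2]{BH}.

\begin{proposition}\label{bvh}
Let $W$ be a sum of independent centered symmetric $m\times m$ matrices, each of norm at most $R$. Assume that $\|\E W^2\|\le1$ and that $\E\langle B,W\rangle^2\le\nu^2\|B\|_2^2$ for all $B\in\R^{m\times m}$. Let $H$ be a deterministic symmetric matrix and $x>0$. With probability at least $1-2me^{-x}$, every eigenvalue of $H+W$ is within distance
$$
C\big(\nu^{1/2}\log^{3/4}m+\nu x^{1/2}+R^{1/3}x^{2/3}+Rx\big)
$$
of the spectrum of $H+W_{\rm free}$, where $C$ is universal.
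\end{proposition}

Our first condition is Assumption 3 of \cite{L}, written in terms of the entries. It is in force throughout.

\begin{assumption}\label{comp}
There are constants $0<c_1\le c_1'$ such that $c_1\le m_1m_2\pi_{jk}\le c_1'$ for all $j,k$.
\end{assumption}

It gives $M/(c_1'p)\le\Gamma^2\le M/(c_1p)$. The next condition is used only in the lower bound.

\begin{assumption}\label{reg}
Possibly after transposition, there is a set $\mathcal I$ of rows with
$$
p|\mathcal I|\to\infty,\qquad \min_{j\in\mathcal I}\sum_k\frac1{n\pi_{jk}}=(1-o(1))\Gamma^2,
$$
and one of the following holds:

{\rm(a)} $r\to\infty$ and $\max_{j,j'\in\mathcal I}\max_k\pi_{jk}/\pi_{j'k}\to1$;

{\rm(b)} $rp\to\infty$.
\end{assumption}

The scale $1/p$ is natural, since any $o(1/p)$ rows of $A_0$ form a matrix of norm $o(\Gamma)$. If $n\gg M$ and $r\to\infty$, case (a) holds for uniform sampling. It also holds if $\pi_{jk}$ is proportional to $\chi(j/m_1,k/m_2)$ for a fixed positive continuous $\chi$ on $[0,1]^2$: take a slowly shrinking neighborhood of the row or column attaining (\ref{Gamma}).

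The two parts of the next proposition drive the upper and the lower bound, respectively.

\begin{proposition}\label{dual}
{\rm(i)} Let $w>v(a+)$ and $\delta>0$. There are $b\in\R$ and functions $\phi_1,\phi_2$, with $\phi_1$ bounded, such that for all $|\theta|\le a$,
$$
b+\E(\phi_1+\phi_2)(\theta+\xi)=\theta,\quad \E\phi_1(\theta+\xi)^2\le w^2,\quad \E\phi_2(\theta+\xi)^2\le\delta^2 .
$$
{\rm(ii)} Let $0<w<v(a-)$. There are a random variable $\vartheta\in[-a,a]$, independent of $\xi$, and a bounded function $h$ such that
$$
\E h(\vartheta)=0,\qquad \E\,\vartheta h(\vartheta)=1,\qquad \E\big(\E[h(\vartheta)\mid\vartheta+\xi]\big)^2<w^{-2}.
$$
\end{proposition}

\begin{proof}
Let $\mathcal M_\epsilon\phi(y)$ be the average of $\phi$ over $[y-\epsilon,y+\epsilon]$, set to $0$ where $\phi$ is not integrable on this interval. Suppose that $t\mapsto\E\phi(t+\xi)^2$ is integrable over $|t-\theta|\le\epsilon$. By Fubini's theorem, $\E\mathcal M_\epsilon\phi(\theta+\xi)$ is the average of $\E\phi(t+\xi)$ over these $t$. By Jensen's inequality, $\E(\mathcal M_\epsilon\phi(\theta+\xi))^2$ is at most the average of $\E\phi(t+\xi)^2$.

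(i) Choose $\epsilon>0$ and $(b,\phi)$ satisfying (\ref{unb}) for $|\theta|\le a+\epsilon$. Put $\phi_1=\mathcal M_\epsilon(\phi1_{|\phi|\le T})$ and $\phi_2=\mathcal M_\epsilon(\phi1_{|\phi|>T})$. The first two properties follow from the preceding paragraph. By dominated convergence,
$$
\sup_{|\theta|\le a}\E\phi_2(\theta+\xi)^2\le\frac1{2\epsilon}\int_{-a-\epsilon}^{a+\epsilon}\E(\phi^21_{|\phi|>T})(t+\xi)\,dt\longrightarrow0\quad(T\to\infty).
$$

(ii) If the claim fails, then by scaling
\begin{equation}\label{contra}
|\E\,\vartheta h(\vartheta)|\le w\,\big\|\E[h(\vartheta)\mid\vartheta+\xi]\big\|_{L_2}
\end{equation}
for every law of $\vartheta$ on $[-a,a]$ and every bounded $h$ with $\E h(\vartheta)=0$. For an interval $\Delta$, let $c_\Delta$ be its midpoint and $Q_\Delta$ the law of $\vartheta+\xi$ when $\vartheta$ is uniform on $\Delta$. Put $Q=Q_{[-a,a]}$. Divide $[-a,a]$ into $2^l$ equal cells. Let $\Phi_l$ be the convex set of $\phi\in L_2(Q)$ for which $c_\Delta-\int\phi\,dQ_\Delta$ is the same for all cells $\Delta$.

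Give the cells positive probabilities $\mu_\Delta$, and let $\vartheta$ be uniform within each cell. Consider centered $h$ that are constant on cells. By (\ref{contra}), the map $\E[h(\vartheta)\mid\vartheta+\xi]\mapsto\E\,\vartheta h(\vartheta)$ is a well-defined linear functional of norm at most $w$. Its Riesz representative $\phi$ satisfies $\E[(\vartheta-\phi(\vartheta+\xi))h(\vartheta)]=0$ for all these $h$, so $\phi\in\Phi_l$. Therefore
$$
\inf_{\phi\in\Phi_l}\sum_\Delta\mu_\Delta\int\phi^2dQ_\Delta\le w^2 .
$$
Mixing with a small multiple of the uniform weights extends this to all probability vectors $(\mu_\Delta)$. The sum is convex in $\phi$ and linear on the compact simplex of weights. Fix $w'>w$. Ky Fan's minimax theorem gives $\phi^{(l)}$ and $b_l$ with
\begin{equation}\label{cells}
b_l+\int\phi^{(l)}dQ_\Delta=c_\Delta,\qquad\int(\phi^{(l)})^2dQ_\Delta\le w'^2
\end{equation}
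for all cells of level $l$. By averaging, (\ref{cells}) also holds at all coarser levels, including $\Delta=[-a,a]$.

Along a subsequence, therefore, $\phi^{(l)}\to\phi$ weakly in $L_2(Q)$ and $b_l\to b$. Each $Q_\Delta$ has a bounded density with respect to $Q$, so $(b,\phi)$ satisfies (\ref{cells}) for the cells of every level. By Lebesgue differentiation, (\ref{unb}) holds with $w'$ for almost every $|\theta|\le a$. Then $(b,\mathcal M_\epsilon\phi)$ satisfies it for every $|\theta|\le a-\epsilon$. Hence $v(a-)\le w'$ for all $w'>w$, a contradiction.
\end{proof}

\section{A general inequality for the spectral norm}\label{sec:gen}

For $\eta\in(0,1)$, let $f=f_\eta$ be the odd continuous function that vanishes on $[-2,2]$ and satisfies
$$
f(t+1/t)=t\min\{1,(t-1)/\eta\}\qquad(t\ge1).
$$
The next result is uniform in the rank, the norm and the eigenvalue spacing of the signal $\Theta$.

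\begin{theorem}\label{det}
For each $\eta\in(0,1)$ there is an integer $K$ with the following property. Let $W,\Theta$ be bounded self-adjoint operators on a Hilbert space, and let $P$ be an orthogonal projector of finite rank with $\Theta=P\Theta P$. If
\begin{equation}\label{semi}
\|W\|\le2+1/K,\qquad\max_{k\le K}\|PW^kP-\gamma_kP\|\le1/K,
\end{equation}
then $\|f(\Theta+W)-\Theta\|\le1+2\eta$.
\end{theorem}

\begin{proof}
Take any sequence of triples satisfying the hypotheses with $K\to\infty$. It suffices to bound the upper limit of the error by $1+\eta$.

We first reduce to bounded signals. The function $g(y)=y-f(y)$ is continuous and vanishes at infinity, and
$$
f(\Theta+W)-\Theta=W-g(\Theta+W).
$$
Obtain $\Theta'$ from $\Theta$ by clipping its eigenvalues at $\pm\Lambda$. The resolvents $G=(6i-\Theta)^{-1}$ and $G'=(6i-\Theta')^{-1}$ have norm at most $1/6$, and $\|G-G'\|\le2/\Lambda$. Since $\|W\|\le3$, the operator
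$$
(6i-\Theta-W)^{-1}-(6i-\Theta'-W)^{-1}=(1-GW)^{-1}(G-G')(1-WG')^{-1}
$$
has norm at most $8/\Lambda$. By the Stone--Weierstrass theorem, $g$ is a uniform limit on $\R$ of polynomials in $(6i-y)^{-1}$ and its conjugate. Hence $\|g(\Theta+W)-g(\Theta'+W)\|\to0$ as $\Lambda\to\infty$, uniformly along the sequence. We may thus assume that $\|\Theta\|\le\Lambda$ for a fixed $\Lambda$.

Fix $\delta>0$ and a real polynomial $q$, of degree $d$, with $|q-f|\le\delta$ on $[-\Lambda-3,\Lambda+3]$. As $\|f(W)\|\to0$, the error is at most $\|E\|+2\delta+o(1)$, where
$$
E=q(\Theta+W)-q(W)-\Theta .
$$
This is a linear combination of finitely many words containing $\Theta$. By (\ref{semi}), a word with $l\ge1$ factors $\Theta$ satisfies
$$
W^{k_0}\Theta W^{k_1}\Theta\cdots\Theta W^{k_l}=\gamma_{k_1}\cdots\gamma_{k_{l-1}}W^{k_0}\Theta^lW^{k_l}+o(1).
$$
Expanding the outer powers in the basis $(U_i)$ gives
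\begin{equation}\label{expand}
E=\sum_{i,j=0}^dU_i(W)F_{ij}(\Theta)U_j(W)+o(1),
\end{equation}
where the polynomials $F_{ij}$ depend only on $q$ and vanish at $0$.

The same computation is exact for $W=J$, $P=P_0:=\ee_0\ee_0^\top$ and $\Theta=\theta P_0$. Thus $F(\theta)=(F_{ij}(\theta))$ is the matrix of $q(J+\theta P_0)-q(J)-\theta P_0$. Define $V(x_0,\dots,x_d)=\sum_iU_i(W)x_i$ for $x_i$ in the range of $P$. By (\ref{semi}), $V^*V=1+o(1)$. The sum in (\ref{expand}) equals $V(F_{ij}(\Theta))V^*$. Diagonalizing $\Theta$ turns the middle factor into a direct sum of matrices $F(\theta)$ with $|\theta|\le\Lambda$. The error is therefore at most
$$
\sup_\theta\|f(J+\theta P_0)-\theta P_0\|+4\delta+o(1).
$$

Outside $[-2,2]$, the spectrum of $J+\theta P_0$ consists of eigenvalues. An eigenvector for $t+1/t$, $|t|>1$, is proportional to $(t^{-k})_{k\ge0}$, and its first coordinate forces $t=\theta$. So $f(J+\theta P_0)=0$ if $|\theta|\le1$. Otherwise $f(J+\theta P_0)=\kappa\theta xx^\top$, where $\kappa\in[0,1]$ and $x$ is a unit vector with $\langle x,\ee_0\rangle^2=1-\theta^{-2}$. If $|\theta|\le1+\eta$, the norm in the last display is at most $|\theta|$. If $|\theta|>1+\eta$, then $\kappa=1$ and this norm equals
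$$
|\theta|\,\|xx^\top-P_0\|=|\theta|\sqrt{1-\langle x,\ee_0\rangle^2}=1 .
$$
Letting $\delta\to0$ finishes the proof.
\end{proof}

\section{Matrix completion bounds with the exact constant}\label{sec:mc}

We begin with bounded responses. Let $(X_i,Z_i)$ be i.i.d., with $X_i\sim\Pi$ and
\begin{equation}\label{bdd}
|Z_i|\le T,\qquad\E[Z_i\mid X_i]=\langle A_1,X_i\rangle,\qquad\E[Z_i^2\mid X_i]\le w^2 .
\end{equation}
Write $\pi(X_i)$ for the probability of the sampled entry, and set
$$
s=w\Gamma,\qquad G_i=\frac{Z_i\,\mathcal D(X_i)}{s\,n\,\pi(X_i)},\qquad S=\sum_iG_i,\qquad\hat D=\sum_iG_i^2 .
$$
The matrix $\hat D$ is diagonal, and $\E\hat D\preceq1$ by (\ref{Gamma}). The rows of $S$ have unknown and unequal variances, so $S-\E S$ need not satisfy (\ref{semi}). We make up the deficit by attaching a half-line to each coordinate. For symmetric $m\times m$ matrices $H,B$, define an operator on $\R^m\oplus\R^m\oplus\cdots$ by
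$$
\mathcal E(H,B)=\begin{pmatrix}H&B&&\\B&0&1&\\&1&0&\ddots\\&&\ddots&\ddots\end{pmatrix}.
$$
Matrices of size $m$ act on the first summand. Put $\hat B=(1-\hat D)_+^{1/2}$. The estimator $\hat A_1$ is the upper right $m_1\times m_2$ corner of the first diagonal block of
\begin{equation}\label{est}
s\,f_\eta\big(\mathcal E(S,\hat B)\big).
\end{equation}

This is a finite computation. Only eigenvalues $t+1/t$ with $|t|>1$ contribute to (\ref{est}). Their eigenvectors are $(x,\hat Bx/t,\hat Bx/t^2,\dots)$, where $(t^2-tS+1-\hat B^2)x=0$. This is a quadratic eigenvalue problem of size $m$.

\begin{theorem}\label{thbdd}
Let Assumption \ref{comp} hold and fix $w>0$ and $\eta\in(0,1)$. Let $T\ge1$, possibly depending on $n$, satisfy $T^2M\log^4m\ll n\ll m_1m_2$. For all large $n$ and every distribution satisfying (\ref{bdd}), with probability at least $1-1/m$,
$$
\|\hat A_1-A_1\|\le(1+3\eta)\,w\Gamma .
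$$
\end{theorem}

\begin{proof}
Put $\Theta_1=\E S=\mathcal D(A_1)/s$, $W=S-\Theta_1$ and $\Sigma=\E W^2$. The entries of $A_1$ are bounded by $w$, so
\begin{equation}\label{frob}
\|\Theta_1\|_2^2\le2m_1m_2/\Gamma^2\le2c_1'p\,(m_1\wedge m_2).
\end{equation}
Let $P$ be the spectral projector of $\Theta_1$ for the eigenvalues of modulus greater than $p^{1/4}$, and let $\Theta=P\Theta_1P$. Then $\|\Theta-\Theta_1\|\le p^{1/4}$ and $\mathrm{rank}(P)\le2c_1'\sqrt p\,M$.

By Lemma \ref{stoch} below, with probability $1-O(m^{-2})$, the operator $\mathcal E(S,\hat B)-\Theta$ differs by $o(1)$ from $\mathcal E(W,(1-\Sigma)^{1/2})$ and satisfies (\ref{semi}). Theorem \ref{det} gives $\|f(\mathcal E(S,\hat B))-\Theta_1\|\le1+2\eta+p^{1/4}$. Passing to a block does not increase the norm.
\end{proof}

We return to model (\ref{model}), with an arbitrary noise law.

\begin{theorem}\label{upper}
Let Assumption \ref{comp} hold, let $M\log^4m\ll n\ll m_1m_2$, and fix $w>v(a+)$. There is an estimator $\hat A$ such that, for all large $n$ and every $A_0$ with entries in $[-a,a]$,
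$$
\PP\big(\|\hat A-A_0\|>w\Gamma\big)\le2/m,\qquad\E\|\hat A-A_0\|\le(w+o(1))\Gamma,
$$
where the $o(1)$ does not depend on $A_0$.
\end{theorem}

\begin{proof}
Choose $w_0\in(v(a+),w)$, and then $\eta,\delta>0$ so small that
$$
(1+3\eta)w_0+64\delta\sqrt{2c_1'/c_1}\le w .
$$
Take $b,\phi_1,\phi_2$ from Proposition \ref{dual}(i) for $w_0$ and $\delta$. Define $A_l$ by $\E[\phi_l(Y_i)\mid X_i]=\langle A_l,X_i\rangle$ for $l=1,2$, so that $A_0=b\mathbf 1\mathbf 1^\top+A_1+A_2$. Estimate $A_1$ by Theorem \ref{thbdd} and $A_2$ by Lemma \ref{mom} below; neither result requires low rank. The estimator $b\mathbf 1\mathbf 1^\top+\hat A_1+\hat A_2$ satisfies the first claim.

Replace this estimator by $0$ when its norm exceeds $aM+w\Gamma$. Nothing changes on the event that the error is at most $w\Gamma$, and the error is now always at most $2aM+w\Gamma$. Since $\Gamma\to\infty$, the second claim follows.
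\end{proof}

For Gaussian noise and $n\gg M\log^5m$, the spectral estimator (\ref{est}) suffices by itself. Take $w^2=\sigma^2+a^2$, and let $Z_i$ be $Y_i$ clipped at $\pm T$, where
\begin{equation}\label{clip}
T=1+a+3\sigma\sqrt{\log m}.
\end{equation}
Then $\|A_1-A_0\|=o(1)$, and Theorem \ref{thbdd} applies directly.

Our main result is the matching lower bound.

\begin{theorem}\label{lower}
Let Assumptions \ref{comp} and \ref{reg} hold, let $M\ll n\ll m_1m_2$, and fix $0<w<v(a-)$. Then
$$
\inf_{\hat A}\sup_{A_0\in\mathcal A(r,a)}\PP_{A_0}\big(\|\hat A-A_0\|\ge w\Gamma\big)\longrightarrow1 .
$$
\end{theorem}

It is proved in Section \ref{sec:low}. Theorems \ref{upper} and \ref{lower} together give the exact constant.

\begin{corollary}\label{cor}
Let Assumptions \ref{comp} and \ref{reg} hold and let $M\log^4m\ll n\ll m_1m_2$. For every noise law and every $a$ with $v(a-)=v(a+)$,
$$
\mathcal R_n(r,a)/\Gamma\longrightarrow v(a)\in(0,\infty].
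$$
\end{corollary}

In this setting a risk of order $\sqrt{m_1m_2M/n}$ is thus attainable exactly when a single entry has an unbiased estimator with bounded variance. For Cauchy noise the normalized risk diverges, and we make no claim about its speed.

The next proposition shows that no tuning of the nuclear norm penalty attains the constant.

\begin{proposition}\label{nuc}
Let $m_1=m_2$, let $\Pi$ be uniform, let $\xi\sim\mathcal N(0,\sigma^2)$, and let $M\log^5m\ll n\ll M^2$. For $A_0=a\mathbf 1\mathbf 1^\top$,
$$
\inf_{\lambda\ge0}\|\hat A^\lambda-A_0\|\ge\big(\tfrac54-o_P(1)\big)\sqrt{\sigma^2+a^2}\;\Gamma .
$$
\end{proposition}

Finally, Corollary \ref{cor} can fail for bounded rank. Without noise $v(a)=a$, whereas rank one gives a smaller constant.

\begin{proposition}\label{rankone}
Let $\Pi$ be uniform, let $\xi=0$, and let $M\log^4m\ll n\ll m_1m_2$. Then $\mathcal R_n(1,a)/\Gamma\to a/\sqrt e$.
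\end{proposition}

We do not determine the constant for other fixed ranks, or for rank one with noise. Theorem \ref{upper} remains an upper bound in those cases.

\section{Proofs}\label{sec:proofs}

\subsection{An intermediate result}

The following is a standard median-of-means argument; compare \cite{LM}.

\begin{lemma}\label{mom}
Let $(X_i,Z_i)$ be i.i.d. with $X_i\sim\Pi$, $\E[Z_i\mid X_i]=\langle A_2,X_i\rangle$ and $\E[Z_i^2\mid X_i]\le\delta^2$. If $n\ge32m$, there is an estimator $\hat A_2$ such that, with probability at least $1-e^{-m}$,
$$
\|\hat A_2-A_2\|\le64\delta\sqrt{m/(c_1p)}\le64\delta\sqrt{2c_1'/c_1}\;\Gamma .
$$
\end{lemma}

\begin{proof}
Let $\mathcal V$ be a product of $1/4$-nets of the two unit spheres, with $|\mathcal V|\le9^m$. Then $\|B\|\le2\max_{(x,y)\in\mathcal V}|x^\top By|$ for all $B$. For $(x,y)\in\mathcal V$, the variables $Z_i\,x^\top X_iy/\pi(X_i)$ have mean $x^\top A_2y$ and variance at most $\delta^2m_1m_2/c_1$.

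Form $32m$ disjoint blocks of size $\lfloor n/(32m)\rfloor\ge n/(64m)$. By Chebyshev's inequality, each block mean has error at most $\epsilon=16\delta\sqrt{m/(c_1p)}$ with probability at least $3/4$. By Hoeffding's inequality, their median $\mathrm{med}(x,y)$ has error at most $\epsilon$ with probability at least $1-e^{-4m}$. Let $\hat A_2$ minimize $\max_{\mathcal V}|x^\top Ay-\mathrm{med}(x,y)|$ over $A$. Outside an event of probability $9^me^{-4m}\le e^{-m}$, we have $\|\hat A_2-A_2\|\le4\epsilon$.
\end{proof}

\subsection{Control of the stochastic error}

We keep the notation of Theorem \ref{thbdd} and its proof. Note that
$$
\Sigma=\E\hat D-\Theta_1^2/n\preceq1 .
$$
Put $\mathbf W=\mathcal E(W,(1-\Sigma)^{1/2})$. All estimates in this subsection are uniform over the distributions satisfying (\ref{bdd}).

\begin{lemma}\label{stoch}
Under the conditions of Theorem \ref{thbdd}, let $P$ be a deterministic orthogonal projector on $\R^m$ of rank at most $2c_1'\sqrt p\,M$. Fix $\epsilon\in(0,1)$ and an integer $K$. With probability $1-O(m^{-2})$,
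$$
\|\hat B-(1-\Sigma)^{1/2}\|=o(1),\qquad\|\mathbf W\|\le2+\epsilon,\qquad\max_{k\le K}\|P\mathbf W^kP-\gamma_kP\|\le\epsilon .
$$
\end{lemma}

\begin{proof}
We have $\|G_i\|\le R_0:=T/(c_1ps)=O(T/\sqrt{pM})$. Since $pM\ge n/M$, it follows that $R_0\log^2m\to0$. Each diagonal entry of $\hat D$ is a sum of independent variables in $[0,R_0^2]$ with total mean at most $1$. Bernstein's inequality and a union bound give $\|\hat D-\E\hat D\|=o(1)$ with probability $1-O(m^{-2})$. Also $\|\Theta_1^2/n\|\le2c_1'/M$ by (\ref{frob}). Hence $\|\hat B^2-(1-\Sigma)\|=o(1)$. The first claim follows from the inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for $A,B\succeq0$.

For any $B\in\R^{m\times m}$,
$$
\E\langle B,W\rangle^2\le\sum_{j,k}\frac{(B_{j,m_1+k}+B_{m_1+k,j})^2}{\Gamma^2n\pi_{jk}}\le\nu^2\|B\|_2^2,\qquad\nu^2=\frac{2c_1'}{c_1M}.
$$
Apply Proposition \ref{bvh} with $R=2R_0$ and $x=3\log m$. For each deterministic symmetric $H$ and each sign, with probability at least $1-2m^{-2}$,
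\begin{equation}\label{incl}
\mathrm{sp}(H\pm W)\subset\mathrm{sp}(H\pm W_{\rm free})+[-o(1),o(1)].
\end{equation}
We shall use (\ref{incl}) a bounded number of times. By (\ref{LHL}), $L^*L=\Sigma$, so $\|L\|\le1$. Moreover,
\begin{equation}\label{LP}
\|L^*P\|^2=\|\E WPW\|\le\nu^2\,\mathrm{rank}(P)\longrightarrow0 .
\end{equation}

Fix $t>1$, and put $z=t+1/t$ and $H_t=t+\Sigma/t-W$. The free model of $H_t$ factorizes:
$$
H_t^{\rm free}=t^{-1}(t-L)^*(t-L)\succeq(t-1)^2/t .
$$
Thus (\ref{incl}) gives $H_t\succ0$. The block of $z-\mathbf W$ on the half-lines is positive and invertible. By (\ref{stj}), its Schur complement is $z-W-(1-\Sigma)/t=H_t$. It follows that $\mathbf W\preceq z$ and that the first diagonal block of $(z-\mathbf W)^{-1}$ is $H_t^{-1}$. The same argument with the other sign gives $\mathbf W\succeq-z$. Taking $t$ close to $1$ proves the second claim. From now on we work on the event $\|\mathbf W\|\le3$.

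For any fixed $t>1$, (\ref{LP}) gives
$$
(t-L^*)^{-1}P=P/t+(t-L^*)^{-1}L^*P/t=P/t+o(1).
$$
Therefore $G=(H_t^{\rm free})^{-1}$ satisfies $PGP=P/t+o(1)$. Fix $\delta\in(0,1)$ and let $\mathcal T=\{\tau\in[0,t+4]:|\tau-t|\ge\delta\}$. For large $n$ and $\tau\in\mathcal T$,
$$
(H_t^{\rm free}-\tau P)^{-1}=G+\tau GP(P-\tau PGP)^{-1}PG,
$$
where the inner inverse is taken on the range of $P$. The norm of this operator is bounded by a constant $C_0=C_0(t,\delta)$. Apply (\ref{incl}) at the points of a finite $1/(2C_0)$-net of $\mathcal T$. With probability $1-O(m^{-2})$, the matrix $H_t-\tau P$ is then invertible for every $\tau\in\mathcal T$.

Let $\kappa$ be an eigenvalue of $PH_t^{-1}P$ on the range of $P$, with eigenvector $x$. Then $0<1/\kappa\le\|H_t\|\le t+4$ and $(H_t-P/\kappa)H_t^{-1}x=0$. This forces $|1/\kappa-t|<\delta$. As $\delta$ is arbitrary, (\ref{stj}) shows that for $\varphi(y)=1/(z-y)$ the quantity
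$$
\|P\varphi(\mathbf W)P-\langle\ee_0,\varphi(J)\ee_0\rangle P\|
$$
is below any prescribed positive level with probability $1-O(m^{-2})$. The functions $1/(z-y)$, $z>3$, span a dense subspace of $C[-3,3]$, because a signed measure annihilating them has all its moments equal to zero. Approximating $y,\dots,y^K$ by finite linear combinations of them proves the third claim.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{sec:low}

Choose $w_1\in(w,v(a-))$ and apply Proposition \ref{dual}(ii) with $w_1$. Let $\mu$ be the law of $\vartheta$, and put
$$
\bar h=\sup|h|,\qquad\iota=\E\big(\E[h(\vartheta)\mid\vartheta+\xi]\big)^2 .
$$
Fix $\epsilon\in(0,1)$ with $\iota/(1-\epsilon)<w_1^{-2}$.

\medskip\noindent\emph{Groups of rows.} In case (a) of Assumption \ref{reg}, put $\ell=\min\{\sqrt r,\,p|\mathcal I|,\,M^{1/4}\}$ and $q=\lceil1/(p\ell)\rceil$. In case (b), put $\ell=\min\{rp,\,p|\mathcal I|,\,M^{1/4}\}$ and $q=1$. In both cases let $\beta=pq$ and $r'=\lfloor\ell/\beta\rfloor$. Then
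\begin{equation}\label{scales}
\beta\to0,\qquad r'\beta\to\infty,\qquad r'\le r,\qquad r'q\le\min\{|\mathcal I|,\,M^{1/4}/p\}.
\end{equation}
Choose disjoint sets $\mathcal I_1,\dots,\mathcal I_{r'}\subset\mathcal I$ of size $q$. Within a column, each group is rarely sampled, while their union is sampled many times.

\medskip\noindent\emph{Poisson sampling.} Replace the sample size by an independent Poisson variable with mean $n'=n+n^{2/3}$. It is at least $n$ with probability tending to one, and on that event any estimator can be applied to the first $n$ observations. It therefore suffices to prove the theorem in the Poisson model. The numbers of observations in the sets $\mathcal I_g\times\{k\}$ are now independent Poisson variables, with means
$$
\beta_{gk}=n'\sum_{j\in\mathcal I_g}\pi_{jk}\in[c_1\beta,\,2c_1'\beta].
$$
Put $\omega_{gk}=\beta/\beta_{gk}$ and $\Omega_k=\sum_g\omega_{gk}$, so that $\Omega_k$ is of order $r'$. In both cases of Assumption \ref{reg}, $\beta_{gk}=(1+o(1))qn\pi_{jk}$ uniformly in $g$, $k$ and $j\in\mathcal I_g$. Consequently,
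\begin{equation}\label{harm}
\frac q{r'}\sum_k\frac{\Omega_k}\beta=\frac1{r'}\sum_g\sum_k\frac q{\beta_{gk}}=(1+o(1))\Gamma^2 .
\end{equation}

\medskip\noindent\emph{The prior.} Let $\tau_0=\epsilon c_1/\bar h$. The columns are drawn independently. For column $k$, draw $\tau_k$ from the density $\tau_0^{-1}\cos^2(\pi\tau/(2\tau_0))$ on $[-\tau_0,\tau_0]$, whose Fisher information is $\pi^2/\tau_0^2$. Given $\tau_k$, draw $\theta_{1k},\dots,\theta_{r'k}$ independently, with
$$
\theta_{gk}\sim(1+\tau_k\omega_{gk}h)\,d\mu .
$$
These are probability measures, since $\int h\,d\mu=0$ and $|\tau_k\omega_{gk}h|\le\epsilon$. Set $(A_0)_{jk}=\theta_{gk}$ for $j\in\mathcal I_g$, and set all other rows to zero. Then $A_0\in\mathcal A(r,a)$. The sum $\psi_k=\sum_g\theta_{gk}$ satisfies
\begin{equation}\label{psi}
\E[\psi_k\mid\tau_k]=r'\E\vartheta+\Omega_k\tau_k,\qquad\mathrm{Var}(\psi_k\mid\tau_k)\le a^2r' .
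\end{equation}

\medskip\noindent\emph{One column.} Write $\E_0$ for expectation when $\tau_k=0$. Let $H_{gk}$ be the conditional expectation under $\E_0$ of $h(\theta_{gk})$, given the observations in $\mathcal I_g\times\{k\}$. The likelihood ratio of these observations, for $\tau_k=\tau$ against $\tau_k=0$, is exactly $1+\tau\omega_{gk}H_{gk}$.

With no observation, $H_{gk}=0$. With exactly one observation, its row label is independent of $\theta_{gk}$, so $H_{gk}^2$ has conditional mean $\iota$. Two or more observations occur with probability at most $\beta_{gk}^2$. Hence
$$
\E_0H_{gk}^2\le\beta_{gk}\iota+\beta_{gk}^2\bar h^2 .
$$
The groups are independent given $\tau_k$. For $|\tau|\le\tau_0$, the Fisher information about $\tau_k$ is therefore
$$
\sum_g\E_0\frac{\omega_{gk}^2H_{gk}^2}{1+\tau\omega_{gk}H_{gk}}\le\frac{\iota\beta\Omega_k+r'\beta^2\bar h^2}{1-\epsilon}.
$$
By (\ref{scales}) and the choice of $\epsilon$, this bound plus $\pi^2/\tau_0^2$ is at most $\beta\Omega_k/w_1^2$ for large $n$, uniformly in $k$.

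The likelihood is a positive polynomial in $\tau$ with bounded coefficients, so the van Trees inequality \cite{GL} applies. It bounds the Bayes quadratic risk below by the inverse of the sum of the average Fisher information and the information of the prior. The other columns are independent of column $k$. Thus every estimator of $\tau_k$ has Bayes quadratic risk at least $w_1^2/(\beta\Omega_k)$.

Let $V_k$ be the posterior variance of $\psi_k$. Apply the last bound to $(\E[\psi_k\mid\text{data}]-r'\E\vartheta)/\Omega_k$. By (\ref{psi}) and the triangle inequality in $L_2$,
\begin{equation}\label{Vk}
(\E V_k)^{1/2}\ge w_1\sqrt{\Omega_k/\beta}-a\sqrt{r'}=(1-o(1))\,w_1\sqrt{\Omega_k/\beta},
\end{equation}
uniformly in $k$, because $\beta\to0$.

\medskip\noindent\emph{All columns.} Let $u$ be the unit vector proportional to the indicator of $\bigcup_g\mathcal I_g$. Then $u^\top A_0e_k=\sqrt{q/r'}\,\psi_k$. Given any estimator $\hat A$, let $\hat\psi_k$ be $\sqrt{r'/q}\,u^\top\hat Ae_k$ clipped to $[-ar',ar']$. We have
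$$
\|\hat A-A_0\|^2\ge|(\hat A-A_0)^\top u|_2^2\ge\frac q{r'}\sum_k(\hat\psi_k-\psi_k)^2 .
$$
Given the data, the summands are independent, lie in $[0,4a^2r'^2]$, and have means at least $V_k$. The $V_k$ are themselves independent and lie in $[0,a^2r'^2]$. Two applications of Chebyshev's inequality give, uniformly over estimators,
$$
\|\hat A-A_0\|^2\ge\frac q{r'}\sum_k\E V_k-O_P\big(qr'\sqrt M\big).
$$
By (\ref{harm}) and (\ref{Vk}), the first term is at least $(1-o(1))w_1^2\Gamma^2$. By (\ref{scales}), $qr'\sqrt M\le M^{3/4}/p=o(\Gamma^2)$. Under the prior, the probability that $\|\hat A-A_0\|\ge w\Gamma$ therefore tends to one uniformly in $\hat A$. The supremum over $\mathcal A(r,a)$ is at least this average. \qed

\subsection{Proof of Proposition \ref{nuc}}

Let $s=\sqrt{\sigma^2+a^2}\,\Gamma$, $\mathbb X=(M^2/n)\sum_iY_iX_i$, $N=(\mathbb X-A_0)/s$ and $u=\mathbf 1/\sqrt M$. Clip the responses as in (\ref{clip}). With probability tending to one this changes none of them, and then $W=\mathcal D(N)+o(1)$. For the present $A_0$ we have $\Sigma=1-o(1)$. So $\mathbf W$ is within $o(1)$ of the direct sum of $W$ and $m$ copies of $J$.

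Apply Lemma \ref{stoch} to the projector onto the span of $(u,0)$ and $(0,u)$. Since $\gamma_1=0$, $\gamma_2=1$ and $\gamma_{2k}^{1/(2k)}\to2$, we obtain, in probability,
$$
u^\top Nu\to0,\qquad|Nu|_2\to1,\qquad\|N\|\to2 .
$$
Let $\mathbb X/s=\sum_j\sigma_jx_jy_j^\top$ be a singular value decomposition. As $A_0/s=(aM/s)uu^\top$ and $aM/s\to\infty$, the leading singular vectors can be chosen so that $x_1,y_1=u+o_P(1)$.

For uniform $\Pi$, the estimator (\ref{klt}) soft-thresholds the singular values of $\mathbb X$ at $\lambda M^2/2$. With $\tau=\min\{\lambda M^2/(2s),\sigma_1\}$, this gives
$$
(\hat A^\lambda-A_0)/s=N-\sum_j(\sigma_j\wedge\tau)x_jy_j^\top .
$$
The norm of the right side is at least $\|N\|-\tau$. It is also at least
$$
|Ny_1-\tau x_1|_2\ge(1-o_P(1))\sqrt{1+\tau^2},
$$
uniformly in $\tau$. Use the first bound for $\tau\le3/4$ and the second for $\tau\ge3/4$. \qed

\subsection{Proof of Proposition \ref{rankone}}

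For the lower bound, assume that $m_2=M$ and put $q=\lceil1/p\rceil$, which is at most $m_1$ for large $n$. Let the first $q$ entries of column $k$ equal $a\zeta_k$, where the $\zeta_k$ are independent uniform signs, and let all other entries vanish. Each column has no observation in these rows with probability $(1-q/(m_1m_2))^n\to1/e$. These events are negatively correlated, so there are $(1/e+o_P(1))M$ such columns. Given the data, their signs are still independent and uniform.

Let $\hat\zeta_k$ be $(aq)^{-1}\sum_{j\le q}\hat A_{jk}$ clipped to $[-1,1]$. By Chebyshev's inequality,
$$
\|\hat A-A_0\|^2\ge a^2q\sum_k(\hat\zeta_k-\zeta_k)^2\ge(1-o_P(1))\frac{a^2M}{ep}.
$$

For the upper bound, form the bipartite graph of the observed nonzero entries. If row $j$ and column $k$ are joined by a path, the rank one entry $(A_0)_{jk}$ is obtained by alternately multiplying and dividing along the path. Estimate all other entries by $0$. Let $S_1\times S_2$ be the support of $A_0$, and let $N_0$ be the number of its pairs that are not joined. Then $\|\hat A-A_0\|^2\le a^2N_0$.

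By symmetry, assume that $q_1=|S_1|\le q_2=|S_2|$. If $q_1q_2\le M/(ep)$, we are done. Otherwise $pq_1>1/e$ and $pq_2>\sqrt{pM/e}\gg\log m$. We claim that $S_1$ then lies in one component with probability $1-O(m^{-3})$. By monotonicity it suffices to check this for a Poisson sample size with mean $n/2$, which exceeds $n$ with probability at most $e^{-cn}$.

Split $S_1$ into parts of sizes $l\le q_1/2$ and $q_1-l$. Put $x=pl/2$ and $y=p(q_1-l)/2\ge\max\{x,1/(4e)\}$. Independently, each vertex of $S_2$ misses at least one of the two parts with probability
$$
1-(1-e^{-x})(1-e^{-y})\le e^{-cx},
$$
for a numerical constant $c>0$. For $x\le2$ this inequality follows from $y\ge1/(4e)$, and for $x\ge2$ the left side is at most $2e^{-x}\le e^{-x/2}$. The union bound $\sum_{l\ge1}m^le^{-cpq_2l/2}=O(m^{-3})$ proves the claim.

On this event, only isolated vertices of $S_2$ contribute to $N_0$. Since $xe^{-x}\le1/e$,
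$$
\E N_0\le q_1q_2e^{-pq_1}+O(1/m)\le\frac M{ep}+O(1/m).
$$
Jensen's inequality and $\Gamma^2=M/p$ finish the proof. \qed

\subsection{Verification of the examples}\label{sec:ex}

Let $(b,\phi)$ satisfy (\ref{unb}) for some finite $w$.

\emph{Example 1.} If $\sigma>0$, the Taylor coefficients of $\theta\mapsto\E\phi(\theta+\xi)$ at $0$ determine the Hermite coefficients of $\phi$. Hence $\phi(y)=y-b$ almost everywhere. If $\sigma=0$, the same identity holds on $[-a,a]$. In both cases the largest second moment is $\sigma^2+(a+|b|)^2$, which is smallest for $b=0$.

\emph{Example 2.} Replacing $\phi(y)$ by $(\phi(y)-\phi(-y))/2$, we may assume that $\phi$ is odd and $b=0$. Put $Y=\theta+\xi$. Given $Y>a$, the excess $Y-a$ is standard exponential for every $|\theta|\le a$. By Jensen's inequality we may therefore take $\phi$ constant on $(a,\infty)$.

Applying $1-d^2/d\theta^2$ to the identity in (\ref{unb}) gives $\phi(y)=y$ almost everywhere on $(-a,a)$. Comparison with $\E Y=\theta$ then shows that $\phi$ is unbiased exactly when the constant is $a+1$. For this function,
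$$
\E\phi(Y)^2=\E Y^2-\PP(|Y|>a)=\theta^2+2-e^{-a}\cosh\theta .
$$
The right side is even and convex on $[-a,a]$, and its value at $a$ is $a^2+(3-e^{-2a})/2$.

\emph{Example 3.} The Poisson integral $g(\theta)=\E\phi(\theta+\xi)$ is real analytic on $\R$, so $g(\theta)=\theta-b$ for all $\theta$. The Cauchy density $\varrho$ satisfies $\int\varrho(y-\theta)^2/\varrho(y)\,dy=1+\theta^2/2$. By the Cauchy--Schwarz inequality, for every $T>0$,
$$
|g(\theta)|\le T+\big(\E(\phi^21_{|\phi|>T})(\xi)\big)^{1/2}\sqrt{1+\theta^2/2}.
$$
Hence $g(\theta)=o(|\theta|)$ as $|\theta|\to\infty$, a contradiction. No pair satisfies (\ref{unb}), and $v(a)=\infty$.

\end{document}
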